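# A Sharp Factor of Two for the Queueing Probability of Multi-Server Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-server job occupies several servers at once. Under first-come-first-served scheduling, a job that does not fit holds up every job behind it. Consider $n$ servers, load $\rho<1$ and largest server need $m$. Wang, Xie and Harchol-Balter showed that, for a fixed number of classes, the queueing probability vanishes when $\Lambda=n(1-\rho)^2/m\to\infty$.

We determine how small it is, assuming Poisson arrivals and exponential service times whose rates have bounded ratio. If $\Lambda\ge C\log\log n$, the queueing probability of every class is between $1$ and $2+o(1)$ times an explicit compound Poisson tail. This holds for any number of classes, however small the tail is. Two constructions show that the result is sharp. The factor $2$ is attained in a polynomial heavy-traffic regime, and for every growth rate $\Lambda=o(\log\log n)$ the ratio can tend to infinity.

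## 1 Introduction

For the M/M/$n$ queue, Erlang's formula gives the probability that an arrival has to wait. At fixed load $\rho<1$, it is asymptotic to the probability that a Poisson variable of mean $n\rho$ is at least $n$. A large system thus makes jobs wait about as often as an infinite-server system exceeds the same capacity.

No comparable formula is known when jobs hold several servers simultaneously and are served first-come-first-served (FCFS). Wang, Xie and Harchol-Balter [1] studied this model with $K$ classes, letting the load $\rho$ and the largest server need $m$ vary with $n$. In terms of

$$\Lambda=\frac{n(1-\rho)^2}{m},$$

their main theorem bounds the queueing probability by $P_Q\le(3K+1)\Lambda^{-1/2}$ when $\Lambda>1$. If $1-\rho=\Theta(n^{-\alpha})$ and $m=\Theta(n^\gamma)$, this gives *zero queueing*, meaning $P_Q\to0$, whenever $2\alpha+\gamma<1$. Hong and Wang [2] later showed that the decay in these regimes is faster than any polynomial. Both results are upper bounds, which leaves the following question.

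> *In the zero-queueing regime, what is the true order of the queueing probability, and how much does head-of-queue blocking add to it?*

### Our results

Let $P_Q^\infty$ be the probability that an arrival to the corresponding infinite-server system leaves more than $n$ servers occupied. It is explicit, and a classical coupling gives $P_Q\ge P_Q^\infty$. As in [1], arrivals are Poisson and service times are exponential. We assume that the service rates have bounded ratio.

**A factor of two.** If $\Lambda\ge C\log\log n$, then

$$P_Q^\infty\le P_Q\le(2+o(1))\,P_Q^\infty,$$

and the same holds for each class separately (Theorem 1). This covers every regime with $2\alpha+\gamma<1$. The constants do not depend on the number of classes or on their shares of the load.

**The factor is attained.** We construct two-class systems with $\alpha=1/20$ and $\gamma=4/5$ in which $P_Q/P_Q^\infty\to2$ (Theorem 2). The ratio tends to $1$ for M/M/$n$ at fixed load, so neither constant can be improved.

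**The threshold is $\log\log n$.** The condition $\Lambda\to\infty$ of [1] does not suffice for any constant factor. For every growth rate $\Lambda=o(\log\log n)$, we construct two-class systems with $P_Q/P_Q^\infty\to\infty$ (Theorem 3).

In both constructions, a large job briefly blocks many small jobs. These start late and so finish late, leaving a surplus that causes further queueing. In the first construction, the surplus doubles the mean length of a queueing episode. In the second, it survives for a time of order $\log n$ and triggers new episodes.

### Technical challenges and our new approach

The probabilities involved can be exponentially small, so every error must be relative to the probability being estimated. The capacity also cannot be perturbed. In our first example, reducing it by a vanishing fraction of one large job multiplies $P_Q^\infty$ by a power of $n$.

We show by a drift argument that the surplus rarely exceeds the largest recent overshoot of the infinite-server occupancy $Y$ above $n$. Queueing at time $0$ then essentially forces $Y_0+Y_{-t}>2n$ for some recent time $-t$. A reflection inequality bounds the probability of this event by $(2+o(1))\,\mathbb P(Y>n)$, without moving the threshold.

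## 2 Related Works

**Multi-server job models.** Exact FCFS solutions are available for very small systems, such as the two-server model of Brill and Green [4]. Recent work treats mean response time [5, 6] and stochastic recurrences [7]. If blocked jobs are dropped, the model has a product form, and its blocking probabilities follow from a recursion [9].

**Diminishing queueing probability.** For unit needs, the threshold for zero queueing is due to Halfin and Whitt [3]. The closest works to ours are [1] and [2]. The latter gives sharp bounds on mean waiting time in heavier traffic, and its Corollary 2 improves the upper bound of [1] for a class of work-conserving policies. Anselmi and Doncel [8] obtain zero queueing with a different policy. To our knowledge, the vanishing FCFS queueing probability with heterogeneous needs has not previously been determined up to a constant factor.

**Related techniques.** Comparison with infinite-server queues is classical, and we use the drift of expected work as in [1]. Our sign-flipping arguments follow Lévy's reflection principle and are related in spirit to Peres's analysis of weighted majority [10]. The energy comparison in Lemma 5(b) is motivated by Pierre's variational description of parabolic capacity [11].

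## 3 Model

There are $n$ servers and finitely many classes. Class $i$ jobs arrive in a Poisson stream of rate $\lambda_i$. Each holds $m_i$ servers for an exponential time of rate $\mu_i$. All arrival streams and service times are independent. A job starts as soon as all earlier jobs have started and enough servers are idle. Write

$$a_i=\frac{\lambda_i}{\mu_i},\qquad n\rho=\sum_i a_im_i,\qquad m=\max_i m_i,\qquad \delta=n(1-\rho)>0 .$$

Then $\Lambda=\delta^2/(nm)\le n$ and $m\le nm/\delta=\delta/\Lambda$. By Theorem 1 of [1], the system is positive recurrent if $m<\delta$, and hence if $\Lambda>1$. We work in steady state.

Let $X$ be the total server need of the jobs present, and let $Z$ be the number of busy servers. Little's law gives $\mathbb EZ=n\rho$. We use two properties of FCFS.

- **(F1)** If $X\le n$, the queue is empty and $Z=X$.
- **(F2)** If $X>n$, the head of the queue does not fit. Hence $Z>n-m$, and the jobs behind the head have total need less than $X-n$.

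Poisson arrivals see time averages, so a class $i$ job has to queue with probability $P_i=\mathbb P(X>n-m_i)$. Its infinite-server counterpart is

$$P_i^\infty=\mathbb P(Y>n-m_i),\qquad Y=\sum_i m_iN^i,$$

where the $N^i$ are independent Poisson variables with means $a_i$. The law of $Y$ can be computed from the recursion $y\,\mathbb P(Y=y)=\sum_i a_im_i\,\mathbb P(Y=y-m_i)$, as in [9]. Finally, $P_Q$ and $P_Q^\infty$ are the averages of $P_i$ and $P_i^\infty$ with weights proportional to $\lambda_i$.

## 4 Main Results

**Theorem 1 (Factor-Two Bound).** *For every $\mu\in(0,1]$ there is a constant $C_0$ with the following property. Suppose that $n\ge16$, $\min_i\mu_i\ge\mu\max_i\mu_i$ and $\Lambda\ge C_0\log\log n$. Then for every class $i$,*

$$P_i^\infty\le P_i\le\left(2+C_0\sqrt{\frac{\log\Lambda}{\Lambda}}\right)P_i^\infty .$$

*The same inequalities hold for $P_Q$ and $P_Q^\infty$.*

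**Theorem 2 (The Factor Two Is Attained).** *There is a sequence of two-class systems with unit service rates, $m=n^{4/5}$ and $1-\rho\sim n^{-1/20}$, for which $P_Q/P_Q^\infty\to2$.*

**Theorem 3 (Failure Below $\log\log n$).** *Let $\Lambda_n\to\infty$ with $\Lambda_n=o(\log\log n)$. There is a sequence of two-class systems with unit service rates, $\rho\to1/2$ and $\Lambda\sim\Lambda_n$, for which*

$$\frac{P_Q}{P_Q^\infty}\ge\left(\frac12-o(1)\right)\frac{\log\log n}{\Lambda}\to\infty .$$

## 5 Proof for the Factor-Two Bound

Section 5.1 sets up the coupling, Section 5.2 states the two main estimates, and Section 5.3 gives the proofs. We scale time so that every $\mu_i$ lies in $[\mu,1]$. Constants $c$ and $C$ depend only on $\mu$.

### 5.1 Preliminaries on the infinite-server coupling

Give each class $i$ job a Poisson clock of rate $\mu_i$, started on arrival. The job departs at the first ring after it enters service. Call it *live* until its first ring, and *stale* if it is present but no longer live. A job becomes stale exactly when its first ring finds it in the queue.

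The system with these labels regenerates whenever it empties. We take its stationary version on the whole time axis and omit the time index at time $0$.

The live jobs form independent M/M/$\infty$ queues, which are reversible. Let $N_t$ be their vector of counts and $Y_t$ their total need. If $D_t$ is the total need of the stale jobs, then

$$X_t=Y_t+D_t. \tag{1}$$

Write $p_\ell=\mathbb P(Y>\ell)$.

We also use a modified process $\widetilde Y_t$, $t\ge0$. It keeps the jobs that are live at time $0$, together with their clocks. Later arrivals are replaced by independent Poisson streams of rates $\lambda_ie^{-\mu_it}$, whose jobs stay live forever.

An event is *increasing* if adding a job to the Poisson process of classes and live intervals cannot destroy it. Call an event $B$ *admissible* if it is increasing, is determined by $(N_t)_{t\le0}$, and has $\mathbb P(B)\ge p_n$. The next two lemmas are proved in the appendix.

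**Lemma 1 (Overshoot).** *With $b=2\delta/\Lambda$, we have $\mathbb E(Y-n)^+\le bp_n$ and $\mathbb P(Y>n+z)\le e^{1-z/b}p_n$ for $z\ge0$.*

**Lemma 2 (Relaxation).** *Let $0<u\le1$, let $I\subset[u,\infty)$ be a closed interval of length at most $2$, and let $B$ be admissible. Then*

$$\mathbb P\Big(Y_0>n+\tfrac{\mu u\delta}{12}\ \text{ or }\ \sup_{t\in I}Y_t>n-\tfrac{\mu u\delta}{4}\ \Big|\ B\Big)\le\varepsilon(u):=C_1e^{-c_1u^2\Lambda},$$

*where $c_1,C_1>0$ depend only on $\mu$. The same holds with $\widetilde Y_t$ in place of $Y_t$.*

Fix a short time, a long time and a margin:

$$T=\max\{1,\sqrt{2/c_1}\}\sqrt{\frac{\log\Lambda}{\Lambda}},\qquad L=\Big\lceil\frac8\mu\log\Big(1+\frac n\mu\Big)\Big\rceil,\qquad \eta=\frac{\mu T\delta}{4}.$$

Note that $e^{-\mu L/2}\le n^{-4}$. Since $C_0\log\log n\le\Lambda\le n$, taking $C_0$ large ensures

$$\max\Big\{\varepsilon(T),\ L\varepsilon(1),\ \frac Ln,\ \frac1{T\Lambda}\Big\}\le T\le\frac18,\qquad m\le\frac\eta3,\qquad b\le\frac n2. \tag{2}$$

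Only the bound on $L\varepsilon(1)$ needs the factor $\log\log n$.

### 5.2 Our approach

We compare the stale need with the largest discounted overshoot in the past. Define

$$H_t=\sup_{s\le t}e^{-\mu(t-s)/2}(Y_s-n)^+,\qquad R_t=\min\{1,D_t/H_t\},\qquad F_\ell=\{Y_0+H_0>\ell+1\}.$$

Almost surely $H_t>0$, and (5) below implies $H_t<\infty$. The event $F_n$ contains $\{Y_0>n\}$ and is admissible.

For an integer $\ell$, if $X>\ell$ and $R<1$, then $F_\ell$ occurs by (1). The first lemma below bounds this event and is the source of the factor two. The second controls the case $R=1$.

**Lemma 3.** *For every integer $\ell\in[n-m,n]$, we have $\mathbb P(F_\ell)\le(2+CT)p_\ell$.*

**Lemma 4.** *We have $\mathbb P(R=1,\ Y>n-\eta)\le CT\,\mathbb P(X>n)$.*

### 5.3 Proofs

#### Proof of Theorem 1 (Factor-Two Bound)

The lower bound follows from (1). For the upper bound, take $\ell=n-m_i$. Then

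$$\{X>\ell\}\subset F_\ell\ \cup\ \{R=1,\ Y>n-\eta\}\ \cup\ \{X>\ell,\ Y\le n-\eta\}.$$

On the last event, (F1) and (F2) give $Z>n-m$, so $Z-Y\ge2\eta/3$. We have $\mathbb EZ=\mathbb EY$, and $Y\le Z$ whenever $X\le n$. Hence, by (F2) and Lemma 1,

$$\mathbb E(Z-Y)^+=\mathbb E(Y-Z)^+\le\mathbb E(Y-n)^++m\,\mathbb P(X>n)\le\frac{3\delta}{\Lambda}\,\mathbb P(X>n).$$

By Markov's inequality and (2), the last event has probability at most $\frac{18}{\mu T\Lambda}\mathbb P(X>n)\le CT\,\mathbb P(X>n)$. Lemmas 3 and 4 now give

$$\mathbb P(X>\ell)\le(2+CT)p_\ell+CT\,\mathbb P(X>\ell).$$

For large $C_0$ we have $CT\le1/2$, and rearranging proves the bound for class $i$. Averaging over classes gives the bound for $P_Q$. ∎

#### Reflection inequalities and the proof of Lemma 3

Fix $\ell$. For $I\subset[0,\infty)$, let

$$E_I=\{\exists t\in I:\ Y_0+Y_t>2\ell\},\qquad \widetilde E_I=\{\exists t\in I:\ Y_0+\widetilde Y_t>2\ell\}.$$

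**Lemma 5 (Reflection).** *Let $I\subset[0,u]$ be a closed interval and let $s\ge0$. Then:*

*(a) $\mathbb P(\widetilde E_I)\le2\,\mathbb P(\widetilde E_I,\ Y_0>\ell)$;*

*(b) $\mathbb P(E_I)\le(1+4\sinh(u/2))^2\,\mathbb P(\widetilde E_I)$;*

*(c) $\mathbb P(E_{s+I})\le2\,\mathbb P(E_I)$.*

*Proof.* By right-continuity, it suffices to treat finite sets $I$.

**(a)** The first rings of the class $i$ jobs live at time $0$ form a Poisson process of intensity $\lambda_ie^{-\mu_it}$. The class $i$ arrivals of $\widetilde Y$ form an independent process with the same intensity. Merge all these points, and condition on their times $s_j$ and needs $z_j$. Each point is then *old* or *new* according to an independent fair coin, and

$$Y_0+\widetilde Y_t=\sum_{s_j\le t}z_j+2\sum_{s_j>t,\ j\text{ old}}z_j .$$

On $\widetilde E_I$, let $\tau$ be the last $t\in I$ at which this sum exceeds $2\ell$. The event $\{\tau=t\}$ does not depend on the labels of the points in $[0,t]$. Reversing those labels exchanges $Y_0$ and $\widetilde Y_t$, and at least one of these exceeds $\ell$. So $\mathbb P(\tau=t)\le2\,\mathbb P(\tau=t,\ Y_0>\ell)$. Sum over $t$.

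**(b)** Condition on the jobs live at time $0$ and on their clocks. Let $J_t$ and $\widetilde J_t$ be the count vectors of the later arrivals that are live in the two processes. Their generators are

$$\mathcal Gf(x)=\sum_i\big[\lambda_i\nabla_if(x)+\mu_ix_i\big(f(x-e_i)-f(x)\big)\big],\qquad \widetilde{\mathcal G}_tf=\sum_i\lambda_ie^{-\mu_it}\nabla_if,$$

where $\nabla_if(x)=f(x+e_i)-f(x)$. At time $t$ both have the product Poisson law $\nu_t$ with means $a_i(1-e^{-\mu_it})$.

There are now deterministic sets $A_t$ such that $E_I$ says that $J_t\in A_t$ for some $t\in I$, and $\widetilde E_I$ says the same of $\widetilde J$. Let $h$ and $\tilde h$ be the conditional probabilities of these events. Both processes start at $0$, so we may assume $0\notin I$. Define

$$v_t(x)=\mathbb P\big(\widetilde J_r\notin A_r\ \ \forall r\in I\cap(t,u]\ \big|\ \widetilde J_t=x\big),$$

$$w_t(x)=\mathbb P\big(J_r\notin A_r\ \ \forall r\in I\cap(0,t]\ \big|\ J_t=x\big).$$

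Between points of $I$, the function $v_t$ solves the backward equation for $\widetilde{\mathcal G}_t$, and the measure $w_t\nu_t$ solves the forward equation for $\mathcal G$. The measure $\nu_t$ solves both forward equations. Therefore

$$\begin{aligned}
\tfrac{d}{dt}\nu_t(v^2)&=\nu_t\big(\widetilde{\mathcal G}_t(v^2)-2v\,\widetilde{\mathcal G}_tv\big)=\sum_i\lambda_ie^{-\mu_it}\,\nu_t\big((\nabla_iv)^2\big),\\
\tfrac{d}{dt}\nu_t(w^2)&=\nu_t\big(2w\,\mathcal Gw-\mathcal G(w^2)\big)\le-\sum_i\lambda_i\,\nu_t\big((\nabla_iw)^2\big),\\
\tfrac{d}{dt}\nu_t(vw)&=\nu_t\big(w(\mathcal G-\widetilde{\mathcal G}_t)v\big)=-\sum_i\lambda_i(1-e^{-\mu_it})\,\nu_t(\nabla_iv\,\nabla_iw).
\end{aligned}\tag{3}$$

The last equality holds because $\mathcal G-\widetilde{\mathcal G}_t$ is a birth–death generator reversible for $\nu_t$. Termwise differentiation is valid because $0\le v,w\le1$, the jump rates grow linearly, and $\nu_t$ has Poisson tails.

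At $t\in I$ we have $v_{t-}=v_t\mathbf 1_{A_t^c}$ and $w_t=w_{t-}\mathbf 1_{A_t^c}$. So $\nu_t(v^2)$ can only jump up, $\nu_t(w^2)$ can only jump down, and $\nu_t(vw)$ is continuous. Their endpoint values are as follows.

| | $\nu_t(v^2)$ | $\nu_t(w^2)$ | $\nu_t(vw)$ |
|---|---|---|---|
| $t\downarrow0$ | $(1-\tilde h)^2$ | $1$ | $1-\tilde h$ |
| $t=u$ | $1$ | at least $(1-h)^2$ | $1-h$ |

Thus the first two sums in (3) have integrals at most $2\tilde h$ and $2h$, and the third has integral $h-\tilde h$. Since $1-e^{-\mu_it}\le2\sinh(u/2)\,e^{-\mu_it/2}$, the Cauchy–Schwarz inequality gives

$$h-\tilde h\le4\sinh(u/2)\sqrt{h\tilde h}.$$

If $h>\tilde h$, this yields $h\le(1+4\sinh(u/2))\sqrt{h\tilde h}$. In either case $h\le(1+4\sinh(u/2))^2\tilde h$. Now take expectations.

**(c)** Color a job red if it is live at time $0$ but not at time $s$. Color it blue if it is live at $s$ but not at $0$. These are independent Poisson populations with the same means $a_i(1-e^{-\mu_is})$.

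Mark each blue job with the time from $s$ to its first ring. Mark each red class $i$ job with a fresh exponential variable of rate $\mu_i$. Let $U_t$ and $V_t$ be the total needs of the red and blue jobs, respectively, with marks above $t$. Put $G_t=Y_{s+t}-V_t$.

The processes $U$, $V$ and $G$ are independent, and $U$ and $V$ have the same law. Hence $G+U$ is a copy of the stationary process $Y$. Moreover,

$$Y_0+Y_{s+t}=G_0+G_t+(U_0-U_t)+(U_t+V_t).$$

Given $G$ and the uncolored marked jobs, the colors are independent fair coins. On $E_{s+I}$, let $\tau$ be the first $t\in I$ at which this sum exceeds $2\ell$. The event $\{\tau=t\}$ does not depend on the colors of the jobs with marks above $t$. So, given $\tau=t$, we have $U_t\ge V_t$ with probability at least $1/2$. In that case $(G_0+U_0)+(G_t+U_t)>2\ell$, so $E_I$ occurs for the copy $G+U$. ∎

*Proof of Lemma 3.* Suppose that $F_\ell$ occurs and $Y_0\le\ell$. Then for some $t\ge0$,

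$$e^{-\mu t/2}(Y_{-t}-n)>\ell+1-Y_0\ge1 .$$

This implies both $Y_0+Y_{-t}>2\ell$ and $Y_{-t}>n+e^{\mu t/2}$. If instead $Y_0>\ell$, the first of these holds with $t=0$. By reversibility,

$$\mathbb P(F_\ell)\le\mathbb P(E_{[0,L]})+\mathbb P\big(\exists t\ge L:\ Y_t>n+e^{\mu t/2}\big). \tag{4}$$

The supremum of $(Y_t-n)^+$ on $[0,1]$ is at most its final value plus the sum of its downward jumps. By Lemma 1,

$$\mathbb E\sup_{0\le t\le1}(Y_t-n)^+\le\mathbb E(Y-n)^++\mathbb E[Y;\,Y>n]\le(n+2b)p_n\le2np_n. \tag{5}$$

So the last term of (4) is at most $\sum_{k\ge L}2np_ne^{-\mu k/2}\le CTp_\ell$.

For the first term, Lemma 5(a) and (b) give $\mathbb P(E_{[0,T]})\le(2+CT)p_\ell$. Next let $u\in\{T,1\}$, and apply Lemma 2 to $\widetilde Y$ with $B=\{Y_0>\ell\}$. Outside the exceptional event of that lemma,

$$Y_0+\widetilde Y_t\le2n-\mu u\delta/6\le2\ell\qquad\text{for all }t\in[u,2].$$

Lemma 5(a) and (b) therefore give $\mathbb P(E_{[u,2]})\le C\varepsilon(u)p_\ell$. Finally, by Lemma 5(c) and (2),

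$$\mathbb P(E_{[0,L]})\le\mathbb P(E_{[0,T]})+\mathbb P(E_{[T,2]})+2L\,\mathbb P(E_{[1,2]})\le(2+CT)p_\ell .\qquad\blacksquare$$

#### Drift of the stale need and the proof of Lemma 4

Write $r=\mathbb ER$ and $F=F_n$, and let $F(t)$ be the event $F$ shifted to time $t$.

**Lemma 6 (Drift).** *The drift of $R_t$ is at most $4\cdot\mathbf 1_{F(t)}-\frac\mu2R_t\mathbf 1\{R_t<1\}$. Moreover, for every coordinatewise nondecreasing function $g$ with values in $[0,1]$,*

$$\mathbb E[R\,g(N)]\le\Big(\mathbb Eg(N)+\frac1n\Big)r+\frac{p_n}{n}+4\int_0^L\mathbb E[g(N_t);F]\,dt. \tag{6}$$

*Proof.* If $R=1$, the drift is nonpositive. Suppose that $R=D/H<1$. Between jumps, $R$ grows at rate at most $\mu R/2$. Arrivals can only lower it.

- If $X\le n$, no job becomes stale, and each stale job departs at rate at least $\mu$. The drift is at most $-\mu R/2$.
- If $X>n$, then $F(t)$ holds and $X-n\le(Y-n)^++D<2H$. The head of the queue contributes at most $1$ to the drift. By (F2), the jobs behind it contribute at most $(X-n)/H<2$. The total is at most $3+\mu R/2\le4-\mu R/2$.

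For (6), let $M_t$ be the conditional expectation of $g(N_L)$ given the history up to time $t$. It is a bounded nonnegative martingale and a nondecreasing function of $N_t$.

At an arrival, $M$ cannot fall and $R$ cannot rise. At a first ring, $M$ cannot rise and $R$ cannot fall. At any other event, $M$ does not jump. So the product of the jumps of $R$ and $M$ is never positive. Integration by parts and stationarity give

$$\mathbb E[R\,g(N)]=\mathbb E[R_LM_L]\le\mathbb E[R_0M_0]+4\int_0^L\mathbb E[g(N_t);F]\,dt .$$

Given the history up to time $0$, some initially live job is still live at time $L$ with probability at most $Y_0e^{-\mu L}\le Y_0/n^2$. The later arrivals live at time $L$ are stochastically fewer than a stationary population. Hence $M_0\le\mathbb Eg(N)+Y_0/n^2$. Lemma 1 gives $\mathbb E[RY]\le nr+np_n$, and (6) follows. ∎

*Proof of Lemma 4.* Write $q=\mathbb P(X>n)$. We have $p_n\le q$, and Lemma 3 gives $\mathbb P(F)\le Cq$. We first show that

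$$r\le CLq. \tag{7}$$

The stationary mean drift of $R$ is zero, so Lemma 6 gives $\mathbb E[R;R<1]\le Cq$. Let $\zeta$ be the first time $t\ge0$ with $D_t=0$. Apply the drift bound up to time $L$, starting from time $0$ on $\{R_0<1\}$ and from time $\zeta\wedge L$ on $\{R_0=1\}$. Since $R_\zeta=0$,

$$r=\mathbb ER_L\le CLq+\mathbb P(R_0=1,\ \zeta>L). \tag{8}$$

Let $\xi$ be the first time $t\ge0$ with $Y_t>n-m$. Put $\tau=\zeta\wedge\xi\wedge L$ and $A=\{R_0=1,\ X_0\le n\}$. Then

$$\mathbb P(R_0=1,\ \zeta>L)\le q+\mathbb P(R_0=1,\ \xi\le L)+\mathbb P(A,\ \tau=L). \tag{9}$$

For the middle term, use (6) with $g(x)=\mathbb P(\xi\le L\mid N_0=x)$. By stationarity and Lemma 2 with $B$ the whole space, $\mathbb Eg(N)\le L\varepsilon(1)\le1/8$. So this term is at most $r/4+CLq$.

For the last term, let $W$ be the expected work of the stale jobs, to which a stale class $i$ job contributes $m_i/\mu_i$. Its drift is the total need of the live queued jobs minus that of the stale jobs in service. This difference equals $Y-Z$. By concavity, the drift of $\log(1+W)$ is at most $(Y-Z)/(1+W)$. Before time $\tau$ there are two cases.

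- If $X>n$, this bound is nonpositive, because $Y\le n-m<Z$.
- If $X\le n$, it equals $-D/(1+W)\le-\mu/2$, because $D\ge1$ and $W\le D/\mu$.

On $A$ we have $W_0\le n/\mu$. Dynkin's inequality and $\mathbb P(A)\le r$ give

$$\mathbb E\Big[\int_0^\tau\mathbf 1\{X_t\le n\}\,dt;\ A\Big]\le\frac2\mu\log\Big(1+\frac n\mu\Big)\mathbb P(A)\le\frac{Lr}{4}.$$

The expected time in $[0,L]$ with $X_t>n$ is $Lq$. Hence $\mathbb P(A,\ \tau=L)\le r/4+q$. Substituting into (9) and (8) gives $r\le r/2+CLq$, which proves (7).

Now apply (6) to the indicator $g$ of $\{Y>n-\eta\}$. Lemma 2 gives $\mathbb Eg(N)\le\varepsilon(1)$. Since $F$ is admissible, it also gives

$$\int_0^L\mathbb P(Y_t>n-\eta\mid F)\,dt\le T+\varepsilon(T)+L\varepsilon(1)\le3T .$$

Using (7) and (2), we conclude that

$$\mathbb P(R=1,\ Y>n-\eta)\le\Big(\varepsilon(1)+\frac1n\Big)CLq+\frac qn+CTq\le CTq .\qquad\blacksquare$$

## 6 Proofs for the Two Constructions

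### 6.1 A two-class family

Both classes have unit service rate. *Small* jobs need one server and arrive at rate $a_1$. *Large* jobs need $m$ servers and arrive at rate $a_2$. For an integer $k$, define $a_1$ by

$$n=km+a_1+\Delta,\qquad \Delta=n^{3/5}.$$

Thus $k$ large jobs and a typical population of small jobs fit, with about $\Delta$ servers to spare. Write $\pi_j=e^{-a_2}a_2^j/j!$. Both constructions satisfy

$$a_2=o(k),\qquad k=o(a_1),\qquad \log(1/\pi_{k+1})=o(n^{1/5}). \tag{10}$$

The probability of at least $a_1+\Delta$ live small jobs is at most $e^{-\Delta^2/(2n)}$. Outside this event, an arrival overflows the infinite-server system only if it finds more than $k$ large jobs, or is itself large and finds exactly $k$. So (10) implies

$$P_Q^\infty\le\sum_{j>k}\pi_j+\frac{a_2}{a_1}\pi_k+e^{-n^{1/5}/2}=(1+o(1))\,\pi_{k+1}. \tag{11}$$

Under FCFS, $k$ live large jobs are enough to make everyone queue if there were recently $k+1$ of them. For $d,t_*>0$, let $\mathcal E$ be the event that:

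- exactly $k$ large jobs are live at time $0$, and
- some $k+1$ large jobs are all live throughout an interval $[u,u+d]\subset[-t_*,0]$.

**Lemma 7.** *If $m/a_1\le d\le1$ and $\Delta=o(mde^{-t_*})$, then $\mathbb P(X_0>n\mid\mathcal E)\to1$.*

*Proof.* Condition on arrivals and clocks of the large jobs for which $\mathcal E$ holds, and fix $u$ accordingly. The estimates below are uniform in this conditioning. Put $\omega=m/(2a_1)\le d/2$, and note that $\Delta=o(m)$.

Suppose a small job arrives at a time $t\in(u,u+d/2]$ and starts service by time $t+\omega$. When it starts, every earlier job that is still live is in service, including the $k+1$ large jobs. So at most

$$n-(k+1)m=a_1+\Delta-m\le a_1-3m/4$$

of the small jobs that arrived before $t$ are live at time $t+\omega$. Their number is Poisson with mean $a_1e^{-\omega}\ge a_1-m/2$, so this has probability at most $e^{-m^2/(32n)}$. Integrating over arrival times, the expected number of such early starters is at most $ne^{-m^2/(32n)}\to0$.

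With probability tending to one, therefore, every small job arriving in $(u,u+d/2]$ waits longer than $\omega$. Such a job, arriving at time $t$, is stale at time $0$ if its clock rings in $(t,t+\omega]$ but not in $(t+\omega,0]$. The number of arrivals with this clock pattern is Poisson with mean at least

$$a_1\frac d2(1-e^{-\omega})e^{-t_*}\ge\frac{mde^{-t_*}}{8}.$$

Hence $D_0>2\Delta$ with probability tending to one. With probability tending to one, there are also at least $a_1-\Delta$ live small jobs at time $0$. Together these give $X_0>km+(a_1-\Delta)+2\Delta=n$. ∎

### 6.2 Proof of Theorem 2

For integers $j\to\infty$, take

$$n=j^{20},\qquad m=j^{16},\qquad k=j^3,\qquad a_2=1 .$$

Then $\Delta=j^{12}$, $a_1\sim n$ and $\delta=(k-1)m+\Delta\sim j^{19}$. So $1-\rho\sim n^{-1/20}$ and $\Lambda\sim n^{1/10}$. Condition (10) holds because $\log(1/\pi_{k+1})=O(j^3\log j)$. Lemma 7 applies with $d=j^{-7/2}$ and $t_*=1$.

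Follow the number of live large jobs backward from time $0$. By reversibility, it is an M/M/$\infty$ queue with unit rates. The event $\mathcal E$ occurs if this process starts at $k$, makes its first jump within time $1/2$, jumps upward, and then stays put for longer than $d$. Since $kd\to0$,

$$\mathbb P(\mathcal E)\ge\frac{\pi_k}{k+1}\big(1-e^{-(k+1)/2}\big)e^{-(k+2)d}=(1-o(1))\,\pi_{k+1}.$$

Next consider the event that exactly $k+1$ large jobs and at least $a_1-\Delta$ small jobs are live at time $0$. It is disjoint from $\mathcal E$, has probability $(1-o(1))\pi_{k+1}$, and forces $X_0>n$. By Lemma 7,

$$P_Q\ge\mathbb P(X>n)\ge(2-o(1))\,\pi_{k+1}.$$

With (11), this gives $\liminf P_Q/P_Q^\infty\ge2$. Theorem 1 gives the matching upper bound. ∎

### 6.3 Proof of Theorem 3

Take

$$k=\lceil2\Lambda_n\rceil,\qquad m=\Big\lfloor\frac n{2k}\Big\rfloor,\qquad a_2=\kappa k,\qquad\text{where }\kappa=\frac{k}{\log\log n}\to0 .$$

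Then $a_1\sim n/2$ and $\delta\sim n/2$, so $\rho\to1/2$ and $\Lambda\sim k/2\sim\Lambda_n$. Also $k\log(1/\kappa)=o(\log\log n)$. So for every fixed $\theta>0$,

$$\mathbb P\big(\mathrm{Poisson}(\theta a_2)=k+1\big)\ge e^{-\theta a_2}\Big(\frac{\theta a_2}{k+1}\Big)^{k+1}=(\log n)^{-o(1)}. \tag{12}$$

In particular, (10) holds. Lemma 7 applies with $d=1$ and $t_*=\frac14\log n$, because $me^{-t_*}\sim n^{3/4}/(2k)$.

Place $\lfloor t_*/3\rfloor$ disjoint blocks of length $3$ in $[-t_*,0]$. In each block, count the large jobs that arrive in its first unit of time and first ring in its third. These jobs are live throughout the middle unit.

The counts are Poisson with mean $e^{-1}(1-e^{-1})^2a_2$. They are independent of each other and of the jobs live at time $0$. There are order $\log n$ blocks, so by (12) some count equals $k+1$ with probability tending to one. Hence $\mathbb P(\mathcal E)=(1-o(1))\pi_k$. Lemma 7 and (11) give

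$$\frac{P_Q}{P_Q^\infty}\ge(1-o(1))\frac{\pi_k}{\pi_{k+1}}\ge\frac{1-o(1)}{\kappa}=\Big(\frac12-o(1)\Big)\frac{\log\log n}{\Lambda}.\qquad\blacksquare$$

## 7 Conclusion and Future Work

For exponential service times with comparable rates, the infinite-server system predicts the FCFS queueing probability within a factor $2+o(1)$ once $\Lambda\ge C_0\log\log n$. Both the factor and the order of this threshold are optimal. Three questions remain.

1. What is the worst-case ratio when $\Lambda/\log\log n$ tends to a given constant? Our results fix the order of the threshold but not its constant.
2. Can the dependence on the ratio of the service rates be removed?
3. Does the factor two hold for other service time distributions? Our drift argument and Lemma 5 use the memoryless property.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For real $y\ge n$, let $f(x)=(x-y-m)^+$. The Poisson identity $\mathbb E[N^if(Y)]=a_i\,\mathbb Ef(Y+m_i)$ gives

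$$\delta\,\mathbb Ef(Y)\le\mathbb E[(Y-n\rho)f(Y)]=\sum_ia_im_i\,\mathbb E[f(Y+m_i)-f(Y)]\le nm\,\mathbb P(Y>y).$$

So $\psi(y)=\mathbb E(Y-y)^+$ satisfies $\psi(y)\le(m+nm/\delta)\,\mathbb P(Y>y)\le b\,\mathbb P(Y>y)$. Taking $y=n$ proves the first claim.

Since $\psi'(y)=-\mathbb P(Y>y)$ almost everywhere, we get $\psi(n+z)\le bp_ne^{-z/b}$. For $z\ge b$, the second claim follows from $b\,\mathbb P(Y>n+z)\le\psi(n+z-b)$. For $z<b$ it is trivial. ∎

For Lemma 2 we need a standard symmetrization estimate.

**Claim.** *Let $S(t)=\sum_jz_j\mathbf 1\{s_j\le t\}$ with $0\le z_j\le m$. Assume one of the following:*

- *the $z_j$ are deterministic with sum at most $3n$, and the $s_j$ are independent;*
- *the pairs $(s_j,z_j)$ form a finite Poisson process with $\mathbb E\sum_jz_j\le3n$.*

*Then for $0<\beta\le1$,*

$$\mathbb P\big(\sup_t|S(t)-\mathbb ES(t)|>\beta\delta\big)\le4e^{-\beta^2\Lambda/48}.$$

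*Proof.* Let $S^\pm$ be the same sum with independent fair signs on its terms, and let $\theta=\beta\delta/(24nm)$. Symmetrization with an independent copy, followed by Lévy's maximal inequality for the signs, gives

$$\mathbb Ee^{\theta\sup|S-\mathbb ES|}\le\mathbb Ee^{2\theta\sup|S^\pm|}\le4\,\mathbb Ee^{2\theta^2m\sum_jz_j}\le4e^{12\theta^2mn}.$$

In the Poisson case, the last step uses $e^x-1\le2x$ on $[0,1]$. Markov's inequality completes the proof. ∎

*Proof of Lemma 2.* Put $\beta=\mu u/12$ and order the classes so that $\mu_1\ge\mu_2\ge\cdots$. We discard three events, each of conditional probability at most $Ce^{-cu^2\Lambda}$ given $B$.

The first is $\{Y_0>n+\beta\delta\}$. It is bounded by Lemma 1, because $\mathbb P(B)\ge p_n$.

The second is $\{\Gamma>\beta\delta\}$, where

$$\Gamma=\max_{k\ge0}\sum_{i\le k}m_i(a_i-N_0^i).$$

This event is decreasing. By the Harris–FKG inequality for Poisson processes [12, Theorem 20.4], an increasing event and a decreasing event are nonpositively correlated. Conditioning on $B$ therefore cannot raise its probability. The Claim, with $s_j$ equal to the class index, bounds its unconditional probability.

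Outside these two events, for $t\ge u$,

$$\begin{aligned}
\mathbb E[Y_t\mid N_0]&=n\rho+e^{-\mu t}(Y_0-n\rho)+\sum_i\big(e^{-\mu t}-e^{-\mu_it}\big)m_i(a_i-N_0^i)\\
&\le n\rho+e^{-\mu u}\delta+\beta\delta+\Gamma\ \le\ n-4\beta\delta .
\end{aligned}$$

The first inequality uses summation by parts, since the weights $e^{-\mu t}-e^{-\mu_it}$ lie in $[0,1]$ and are nonincreasing in $i$. The second uses $1-e^{-\mu u}\ge\mu u/2=6\beta$.

The third event is that $Y_0\le n+\beta\delta$ and $Y_t$ exceeds its conditional mean by more than $\beta\delta$ somewhere on $I$. Given $N_0$, the future of $Y$ is independent of $B$. On $I$, the process $Y_t-Y_0$ is a signed combination of three sums of the type in the Claim:

- the first rings of the initially live jobs;
- the arrivals of those later jobs that are live at some time in $I$;
- the first rings of those later jobs.

The initially live jobs have total need at most $3n$. The later jobs in question have expected total need at most $n\rho+2\sum_i\lambda_im_i\le3n$. Applying the Claim to each sum with $\beta/3$ bounds the third event.

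Outside all three events, $Y_0\le n+\beta\delta$ and $\sup_{t\in I}Y_t\le n-3\beta\delta$, as required. The process $\widetilde Y$ has the same conditional mean and involves only two such sums, so the same argument applies to it. ∎
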